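\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE\bf Uniform Thresholds for Monotone Capacity Allocation\\ in Networked Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide a channel capacity among the sensors of a network of linear systems so as to minimize the steady-state estimation error in the fast-sampling limit. Chen, Belabbas and Ba\c{s}ar showed that, for a fixed network and a bounded range of capacities, sufficiently weak coupling makes the optimal allocation unique and nondecreasing in the capacity. We assume that the network is detectable, with nonzero sensors and independent nonsingular process noises. We show that, for every coupling, the optimum is unique and all sampling rates increase strictly once the capacity is large. We further show that monotonicity holds at all capacities if the links attached to each single subsystem are jointly weak. The threshold on these links and the threshold on the capacity per sensor are fixed powers of one bound on the system matrices and the error covariance; they do not otherwise depend on the size of the network. An example shows that monotonicity can fail outside these two regimes.
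\end{abstract}

\section{Introduction}

This paper concerns a network manager who shares one communication channel among the sensors of $N$ interconnected linear systems in order to estimate their states. When the channel is upgraded, the manager would like to remain optimal by handing out the new capacity, without taking any back. We ask when this is possible.

We start with the model. For $i=1,\ldots,N$, subsystem $i$ and its sensor obey
\begin{equation}\label{eq:model}
\left\{
\begin{array}{l}
dx_i=\big(A_ix_i+\sum_{j\ne i}A_{ij}x_j\big)\,dt+G_i\,dw_i,\\[2pt]
dz_i=\sqrt{r_i}\,c_i^\top x_i\,dt+d\nu_i,
\end{array}\right.
\end{equation}
where the $w_i$ and $\nu_i$ are independent standard Brownian motions. The dimensions may depend on $i$. Chen, Belabbas and Ba\c{s}ar~\cite{CBB} obtain~\eqref{eq:model} as the limit of a periodically sampled network when the period tends to zero, with $r_i$ the number of time slots given to sensor $i$. As in their theorems, we work with this limit and treat the rates $r_i$ as real numbers. Each sensor is guaranteed a rate $r_{\min}>0$, and a further capacity $\sigma\ge0$ is divided so as to minimize the steady-state mean squared error.

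The closest earlier results are Theorems~1 and~2 of~\cite{CBB}. There, the couplings $A_{ij}$ carry a small factor $\epsilon$, and each subsystem is observable, has nonsingular $G_i$, and satisfies a generic regularity condition. It is shown that the cost is strictly convex and that the optimal rates are nondecreasing in $\sigma$ on a prescribed interval $[0,\sigma_{\max}]$. The admissible size of $\epsilon$ comes from a compactness argument. It is not quantified, and it may depend on $\sigma_{\max}$ and on $N$.

Among other related works, convexity of the Riccati solution in the information matrix goes back to~\cite{WB}, and convex programs for measurement frequencies appear in~\cite{MR,LFD}. For a static Gaussian unknown, Liang, Mu and Syrgkanis give examples of nonmonotone optimal allocations~\cite{LMS1} and conditions on the prior that ensure monotonicity~\cite{LMS2}. The sensitivity of Gramian-based allocations to the system matrix is studied in~\cite{YS}. Filtering at high rates is dual to cheap control, whose asymptotics for a fixed system are classical~\cite{KS,JO}. We are not aware of an earlier strengthening of the monotonicity theorem of~\cite{CBB}.

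Our results assume detectability of the whole network, nonzero sensors, and nonsingular $G_i$. They involve two quantities, defined in Section~\ref{sec:form}. The number $K$ bounds the system matrix, the conditioning of the noises and sensors, and the error covariance at the minimal rates. The number $\kappa$ measures the links attached to any one subsystem. With $m$ an absolute constant, we prove the following.
\begin{enumerate}
\item For every coupling, the cost is strictly convex, and the set of sensors above the minimal rate changes only finitely often. No regularity condition is needed.
\item If $\kappa\le K^{-m}$, the optimal rates are nondecreasing on the whole half-line $\sigma\ge0$. This makes the coupling threshold of~\cite{CBB} independent of $\sigma_{\max}$ and, in spectral norm, of $N$. It also covers dense networks whose total coupling is not small.
\item For every $\kappa$, all optimal rates increase strictly once $\sigma\ge K^mNr_{\min}$, and their shares approach an explicit limit.
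\item For moderate $\kappa$ and $\sigma$, a sensor can lose all of its extra capacity as $\sigma$ grows, even if each individual link is arbitrarily weak.
\end{enumerate}

We now outline the approach. As in~\cite{CBB}, we differentiate the optimality conditions and use a nearly diagonal Hessian. The difficulty is that this Hessian tends to zero as the rates grow, and that its rows have $N$ entries. We rescale the Riccati equation as in cheap control~\cite{JO} and prove bounds in spectral norm that are uniform in both the rates and the dimension. We then estimate row $i$ of the Hessian by disconnecting subsystem $i$ alone, in the spirit of the cavity method~\cite{MPV}. Section~\ref{sec:opt} treats uniqueness, and Section~\ref{sec:mono} treats monotonicity.

\noindent{\bf Definitions and notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Inequalities are semidefinite for symmetric matrices and entrywise for vectors. The vector of ones is $\one$, and $\partial_i:=\partial/\partial r_i$. ARE stands for algebraic Riccati equation.

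\section{Problem Formulation}\label{sec:form}

\subsection{The allocation map}

Let $A$ be the matrix with diagonal blocks $A_i$ and off-diagonal blocks $A_{ij}$. Let $Q:=\diag(G_1G_1^\top,\ldots,G_NG_N^\top)$ and $c:=\diag(c_1,\ldots,c_N)$, and let $\hat c_i$ be the $i$-th block column of $c$. We set
$$S_i:=\hat c_i\hat c_i^\top,\qquad S(r):=\sum_{i=1}^N r_iS_i.$$

\begin{Assumption}\label{as}
Each $G_i$ is nonsingular, each $c_i$ is nonzero, and the system $\dot x=Ax$, $y=c^\top x$ is detectable.
\end{Assumption}

Only $c_ic_i^\top$ enters the problem, so we take $c_i$ to have full column rank. Under Assumption~\ref{as}, for each $r\in(0,\infty)^N$ the ARE
\begin{equation}\label{eq:are}
A\Sigma+\Sigma A^\top-\Sigma S(r)\Sigma+Q=0
\end{equation}
has a unique positive semidefinite solution $\Sigma(r)$. This solution is positive definite, and $F:=A-\Sigma S(r)$ is Hurwitz~\cite{LR}. By the implicit function theorem, $\Sigma$ is analytic in $(r,A)$.

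The cost is $\eta(r):=\tr\Sigma(r)$, and the allocation problem is
\begin{equation}\label{eq:prob}
\min\Big\{\eta(r)\ \Big|\ r\ge r_{\min}\one,\ \ \sum_i r_i=Nr_{\min}+\sigma\Big\}.
\end{equation}
Its solution, shown below to be unique, is denoted by $r(\sigma)$. Following~\cite{CBB}, we write $f(\sigma):=r(\sigma)-r_{\min}\one$ and
$$\mu_\sigma:=\min_j\partial_j\eta(r(\sigma)),\qquad
\cI_\sigma:=\{i\mid f_i(\sigma)>0\},\qquad
\cJ_\sigma:=\{i\mid\partial_i\eta(r(\sigma))=\mu_\sigma\}.$$

\subsection{Two parameters of a network}

\begin{Definition}\label{def:K}
Let $K\ge2$. A network satisfying Assumption~\ref{as} is {\bf $K$-bounded} if
\begin{enumerate}
\item $K^{-1}I\le Q\le KI$;
\item for each $i$, the matrix $r_{\min}S_i$ has trace at most $K$, and its nonzero eigenvalues are at least $K^{-1}$;
\item $\|A\|\le K$ and $\|\Sigma(r_{\min}\one)\|\le K$.
\end{enumerate}
\end{Definition}

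Every network satisfying Assumption~\ref{as} is $K$-bounded for some $K$. An uncoupled union of any number of $K$-bounded networks is again $K$-bounded.

\begin{Definition}
Let $E_i$ be obtained from $A$ by keeping the blocks $A_{ij}$ and $A_{ji}$, for $j\ne i$, and setting all other blocks to zero. The {\bf local coupling strength} is $\kappa:=\max_i\|E_i\|$.
\end{Definition}

The norm of $E_i$ is the larger of the norms of its $i$-th block row and its $i$-th block column. Hence
\begin{equation}\label{eq:kappa}
\kappa\le\|A-\diag(A_1,\ldots,A_N)\|,\qquad
\kappa^2\le\max_i\max\Big\{\sum_{j\ne i}\|A_{ij}\|^2,\ \sum_{j\ne i}\|A_{ji}\|^2\Big\}.
\end{equation}

\section{The Optimal Solution under Arbitrary Coupling}\label{sec:opt}

\subsection{On comparison and curvature for the ARE}

The first lemma is a standard comparison argument.

\begin{lem}\label{lem:comp}
Under Assumption~\ref{as}, the following hold:
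\begin{enumerate}
\item If $r'\ge r$, then $\Sigma(r')\le\Sigma(r)$.
\item Suppose that $Q\ge K^{-1}I$, $\|\Sigma(r)\|\le K$ and $\|E\|\le1/(4K^2)$. Then Assumption~\ref{as} holds with $A+E$ in place of $A$, and the corresponding solution of~\eqref{eq:are} is at most $2\Sigma(r)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that, for some matrix $A$ and some $S=S(r)$, a matrix $X>0$ satisfies $AX+XA^\top-XSX+Q\le0$. Then $F_X:=A-XS$ satisfies $F_XX+XF_X^\top\le-Q$. So $F_X$ is Hurwitz, which gives detectability. Subtracting~\eqref{eq:are} yields
$$F_X(X-\Sigma)+(X-\Sigma)F_X^\top\le-(X-\Sigma)S(X-\Sigma)\le0,$$
and hence $\Sigma\le X$. For item~1, take $X=\Sigma(r)$ in the equation for $r'$. For item~2, take $X=2\Sigma(r)$ in the equation for $A+E$. Its residual is $-Q-2\Sigma S\Sigma+2(E\Sigma+\Sigma E^\top)\le0$.
\end{proof}

Let $W>0$ solve $F^\top W+WF+I=0$. Differentiating~\eqref{eq:are} gives
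\begin{equation}\label{eq:grad}
\partial_i\Sigma=-\int_0^\infty e^{Ft}\Sigma S_i\Sigma e^{F^\top t}dt,\qquad
\partial_i\eta=-\tr(S_i\Sigma W\Sigma)<0.
\end{equation}
The information matrix $\Pi:=\Sigma^{-1}$ satisfies
\begin{equation}\label{eq:info}
\Pi A+A^\top\Pi+\Pi Q\Pi=S(r).
\end{equation}
The next lemma is the computation of~\cite[Appendix~C]{CBB}, carried out in a direction whose entries may have either sign.

\begin{lem}\label{lem:curv}
Let $v\in\R^N$ be nonzero, and let primes denote derivatives along the line $r+tv$. Then $\Sigma'\neq0$ and $\Sigma''\ge2\Sigma'\Pi\Sigma'$.
\end{lem}

\begin{proof}
Set $M:=A+Q\Pi$. By~\eqref{eq:are}, $M^\top=-\Pi F\Sigma$, so $-M$ is Hurwitz. From~\eqref{eq:info},
$$\Pi'M+M^\top\Pi'=S(v),\qquad \Pi''M+M^\top\Pi''=-2\Pi'Q\Pi'.$$
The $S_i$ are nonzero and occupy different diagonal blocks, so $S(v)\ne0$. Thus $\Pi'\ne0$ and $\Sigma'=-\Sigma\Pi'\Sigma\ne0$. The second equation gives $\Pi''\le0$. The claim follows from $\Sigma''=2\Sigma'\Pi\Sigma'-\Sigma\Pi''\Sigma$.
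\end{proof}

\subsection{On arbitrarily coupled networks}

\begin{Theorem}\label{thm:1}
Under Assumption~\ref{as}, the following hold:
\begin{enumerate}
\item The Hessian of $\eta$ is positive definite on $(0,\infty)^N$. For each $\sigma\ge0$, problem~\eqref{eq:prob} has a unique solution. It is the only feasible point such that
\begin{equation}\label{eq:kkt}
\partial_i\eta(r)=\min_j\partial_j\eta(r)\quad\mbox{whenever } r_i>r_{\min}.
\end{equation}
\item The map $f$ is continuous on $[0,\infty)$ and analytic on every open interval where $\cI_\sigma$ is constant. Finitely many such intervals cover all but finitely many points of $[0,\infty)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:curv} gives $\eta''\ge2\tr(\Sigma'\Pi\Sigma')>0$ in every direction. Item~1 follows, since the feasible set is a simplex and~\eqref{eq:kkt} is the Karush--Kuhn--Tucker condition.

If $\sigma_k\to\sigma$, then every limit point of the bounded sequence $r(\sigma_k)$ is feasible for $\sigma$ and satisfies~\eqref{eq:kkt}. So $f$ is continuous. Where $\cI_\sigma$ is constant, $r(\sigma)$ and $\mu_\sigma$ solve the budget equation together with $\partial_i\eta=\mu_\sigma$, $i\in\cI_\sigma$. The Jacobian of this system is a positive definite matrix bordered by $\pm\one$, and is thus invertible. This gives analyticity.

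Finally, the graph of $\Sigma$ is described by~\eqref{eq:are} and $\Sigma>0$, so it is semialgebraic. By the Tarski--Seidenberg theorem~\cite{BCR}, sets defined from it by first-order formulas are semialgebraic. In particular, each set $\{\sigma\mid f_i(\sigma)>0\}$ is a finite union of points and intervals.
\end{proof}

\section{Uniform Monotonicity of the Optimal Allocation}\label{sec:mono}

By Lemma~\ref{lem:comp}, $\Sigma(r)$ has a limit $\Sigma_\infty$ as $\min_ir_i\to\infty$. We set
\begin{equation}\label{eq:a}
R_i:=c_i^\top G_iG_i^\top c_i,\qquad
a_i:=\big\|(Q+\Sigma_\infty A^\top)\,\hat c_i\,R_i^{-3/4}\big\|_F^2,\qquad
\pi_i:=\frac{a_i^{2/3}}{\sum_j a_j^{2/3}}.
\end{equation}
We will see that $a_i>0$. Our main result is the following.

\begin{Theorem}\label{thm:2}
There is an absolute constant $m\ge2$ with the following property. For a $K$-bounded network, let
$$\bar\sigma:=K^mNr_{\min},\qquad
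\sigma_*:=\begin{cases}0&\mbox{if }\kappa\le K^{-m},\\ \bar\sigma&\mbox{otherwise.}\end{cases}$$
\begin{enumerate}
\item The map $f$ is entrywise nondecreasing on $[\sigma_*,\infty)$, and the sets $\cI_\sigma$ are nested there. More precisely, there are thresholds $\sigma_1,\ldots,\sigma_N\in[\sigma_*,\bar\sigma]$ such that $f_i$ vanishes on $(\sigma_*,\sigma_i]$ and is strictly increasing on $[\sigma_i,\infty)$.
\item At each $\sigma>\sigma_*$ other than these thresholds, $f$ is analytic, $\cI_\sigma=\cJ_\sigma$, and
$$K^{-m}\le|\cI_\sigma|\,f_i'(\sigma)\le K^m,\qquad\forall\, i\in\cI_\sigma.$$
\item For all $\sigma\ge\bar\sigma$ and all $i$,
$$\left|\frac{r_i(\sigma)}{Nr_{\min}+\sigma}-\pi_i\right|\le\pi_i\sqrt{\bar\sigma/\sigma}.$$
\end{enumerate}
\end{Theorem}

We do not compute a numerical value of $m$. The next three subsections prove the theorem, and the last one gives its consequences and limits. Throughout the proof we assume that $r_{\min}=1$. This amounts to replacing $c_i$ by $\sqrt{r_{\min}}\,c_i$ and $r$ by $r/r_{\min}$, which changes none of $K$, $\kappa$ and $\pi_i$.

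\subsection{On the rescaled Riccati equation}

Fix $Q$ and $c$ satisfying items~1 and~2 of Definition~\ref{def:K}, and fix $\Lambda\ge1$. We call $\theta=(\delta,u,A)$ {\bf admissible} if Assumption~\ref{as} holds and
$$0<\delta\le1,\qquad u\in[\Lambda^{-1},\Lambda]^N,\qquad r:=u/\delta^2\ge\one,\qquad\|A\|\le2K,\qquad\|\Sigma(\one)\|\le2K.$$
The letter $C$ denotes a fixed power of $K\Lambda$, whose exponent is absolute and may change from one occurrence to the next. In particular, $C$ depends neither on $\delta$ nor on any dimension.

Let $P$ be the orthogonal projection onto the range of $c$, and let $P^\perp:=I-P$. We write $X^{11},X^{12},X^{21},X^{22}$ for the blocks of a matrix $X$ with respect to the ranges of $P$ and $P^\perp$. If $P=I$, only $X^{11}$ is present. Define
$$T(X):=\delta X+(1-\delta)P^\perp XP^\perp.$$
Thus $T$ keeps $X^{22}$ and multiplies the other blocks by $\delta$. We set
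$$U:=S(u),\qquad Y:=T^{-1}(\Sigma(r)),\qquad B:=\delta^{-1}PYWYP,\qquad J:=PYU.$$
Then $C^{-1}P\le U\le CP$, $\Sigma P=\delta YP$, and $F=A-\delta^{-1}YU$. The triple $Z:=(Y,W,B)$ satisfies
\begin{align}
A\,T(Y)+T(Y)A^\top+Q-YUY&=0,\label{eq:Y}\\
T(A^\top W+WA+I)-UYW-WYU&=0,\label{eq:W}\\
JB+BJ^\top-PY(A^\top W+WA+I)YP&=0.\label{eq:B}
\end{align}
Here~\eqref{eq:Y} is the ARE. The Lyapunov equation for $W$ reads $\delta(A^\top W+WA+I)=UYW+WYU$. Applying $\delta^{-1}T$ to it gives~\eqref{eq:W}. Multiplying it by $\delta^{-1}PY$ on the left and by $YP$ on the right gives~\eqref{eq:B}. No negative power of $\delta$ occurs in these three equations.

Their linearizations in $Y$, $W$ and $B$, respectively, are
\begin{align*}
\cL_1(H)&:=A\,T(H)+T(H)A^\top-YUH-HUY=F\,T(H)+T(H)F^\top,\\
\cL_2(H)&:=T(A^\top H+HA)-UYH-HYU=T(F^\top H+HF),\\
\cL_3(H)&:=JH+HJ^\top.
\end{align*}
The first two act on symmetric matrices, and the third acts on symmetric matrices with $H=PHP$.

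\begin{pro}\label{pro:inv}
At every admissible $\theta$, we have $\|Y\|\le C$, $\|F\|\le C/\delta$ and $\Sigma\ge(\delta/C)I$. Moreover, each $\cL_k$ is invertible, and $\|\cL_k^{-1}(\Omega)\|\le C\|\Omega\|$ for all $\Omega$ in its domain.
\end{pro}

The proof is in Appendix~A. We now rescale the gradient and the Hessian of the cost. Let
$$g_i(\theta):=\tr(S_iB),\qquad h_{ij}(\theta):=-\partial g_i/\partial u_j.$$
By~\eqref{eq:grad},
\begin{equation}\label{eq:scale}
\partial_i\eta=-\delta^3g_i,\qquad\partial_i\partial_j\eta=\delta^5h_{ij}.
\end{equation}
We measure increments of $\theta$ in the norm $\max\{|\delta|,\|u\|_\infty,\|A\|\}$.

\begin{lem}\label{lem:smooth}
At every admissible $\theta$, the matrices $Y,W,B$, the numbers $g_i$, and their first and second derivatives in $\theta$ have norm at most $C$. Consequently, if the segment from $\theta$ to $\tilde\theta$ is admissible, then
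\begin{equation}\label{eq:lip}
|g_i(\theta)-g_i(\tilde\theta)|+\sum_{j=1}^N|h_{ij}(\theta)-h_{ij}(\tilde\theta)|\le C\|\theta-\tilde\theta\|.
\end{equation}
\end{lem}

\begin{proof}
Proposition~\ref{pro:inv} bounds $Y$, then $W=-\cL_2^{-1}(T(I))$, and then $B$ through~\eqref{eq:B}.

Write~\eqref{eq:Y}--\eqref{eq:B} as $\Phi(Z,\theta)=0$. The components of $\Phi$ are fixed noncommutative polynomials in $\delta$, $S(u)$, $A$, $A^\top$, $Y$, $W$, $B$, $P$ and $Q$. Since $\|S(v)\|\le K\|v\|_\infty$, submultiplicativity of the norm bounds $D\Phi$ and $D^2\Phi$ by $C$. The map $D_Z\Phi$ is block triangular with diagonal $\cL_1,\cL_2,\cL_3$, so its inverse is bounded by $C$ as well. The identities
$$DZ=-(D_Z\Phi)^{-1}D_\theta\Phi,\qquad
D^2Z[v,w]=-(D_Z\Phi)^{-1}D^2\Phi\big[(DZ\,v,v),(DZ\,w,w)\big]$$
now bound $DZ$ and $D^2Z$. These bounds pass to $g_i$ because $|\tr(S_iX)|\le K\|X\|$.

For~\eqref{eq:lip}, apply the mean value theorem to $g_i$ and to its derivative in a fixed direction $v\in\{-1,1\}^N$ of the variable $u$, and then maximize over $v$.
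\end{proof}

\begin{lem}\label{lem:low}
At every admissible $\theta$, both $g_i$ and $h_{ii}$ lie in $[C^{-1},C]$.
\end{lem}

\begin{proof}
The upper bounds are in Lemma~\ref{lem:smooth}. Let $\xi$ be a unit eigenvector of $S_i$ with positive eigenvalue. Then $P\xi=\xi$ and $S_i\ge K^{-1}\xi\xi^\top$. By Proposition~\ref{pro:inv},
$$\|\Sigma\xi\|\le C\delta,\qquad\xi^\top\Sigma\xi\ge\delta/C,\qquad\|F\|\le C/\delta.$$
Since $\|e^{Ft}-I\|\le2t\|F\|$ when $t\|F\|\le1$, we obtain, for a larger $C$, that $\xi^\top e^{Ft}\Sigma\xi\ge\delta/C$ on $0\le t\le\delta/C$. Thus~\eqref{eq:grad} gives
$$-\partial_i\eta\ge-\xi^\top(\partial_i\Sigma)\xi\ge\frac1K\int_0^\infty(\xi^\top e^{Ft}\Sigma\xi)^2dt\ge\frac{\delta^3}C.$$
By Lemma~\ref{lem:curv} and the Cauchy--Schwarz inequality,
$$\partial_i^2\eta\ge2\,\xi^\top(\partial_i\Sigma)\Pi(\partial_i\Sigma)\xi
\ge\frac{2\big(\xi^\top(\partial_i\Sigma)\xi\big)^2}{\xi^\top\Sigma\xi}\ge\frac{\delta^5}C.$$
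The lower bounds follow from~\eqref{eq:scale}.
\end{proof}

We denote by $C_0\ge1$ the constant of Lemma~\ref{lem:low} for $\Lambda=1$. It is a fixed power of $K$.

\subsection{On approximate separability of the cost}

We first show that the marginal values of the sensors decouple at high rates, whatever the coupling of the dynamics.

\begin{lem}\label{lem:limit}
Let $(\delta,u,A)$ be admissible. As $\delta$ decreases to $0$ with $u$ and $A$ fixed, $g_i$ tends to $\frac12a_iu_i^{-3/2}$. Moreover, $C_0^{-1}\le a_i/2\le C_0$.
\end{lem}

\begin{proof}
Decreasing $\delta$ preserves admissibility, so $Z$ converges by Lemma~\ref{lem:smooth}. In this proof, $Y,W,B$ denote the limits. They solve~\eqref{eq:Y}--\eqref{eq:B} with $\delta=0$, and they satisfy $P^\perp YP^\perp=\Sigma_\infty$ and $Y^{11}>0$. In particular, $\Sigma_\infty c=0$.

Set $V:=Q+\Sigma_\infty A^\top$, $R:=\diag(R_1,\ldots,R_N)$ and $X:=c^\top Yc>0$. Write $U=c\Delta^2c^\top$ with $\Delta:=\diag(\sqrt{u_1}I,\ldots,\sqrt{u_N}I)$, which commutes with $R$. Equation~\eqref{eq:Y} gives
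$$Yc\,\Delta^2X=Vc,\qquad X\Delta^2X=R.$$
The second identity says that $(\Delta X\Delta)^2=\Delta^2R$. Hence
$$X=\Delta^{-1}R^{1/2},\qquad Yc=VcR^{-1/2}\Delta^{-1}.$$

Since $B$ stays bounded, $PYWYP=0$ in the limit. As $W\ge0$, this forces $WYP=0$. Multiplying~\eqref{eq:B} by $c^\top$ and $c$, we find that $\hat B:=c^\top Bc$ satisfies
$$\Delta R^{1/2}\hat B+\hat BR^{1/2}\Delta=(Yc)^\top Yc.$$
Take the $i$-th diagonal block, multiply it by $R_i^{-1/2}$, and take the trace. The result is $2\sqrt{u_i}\,\tr\hat B_{ii}=a_i/u_i$, and $\tr\hat B_{ii}$ is the limit of $g_i$. The bounds on $a_i$ follow from Lemma~\ref{lem:low} with $\Lambda=1$ and $u=\one$.
\end{proof}

\begin{pro}\label{pro:sep}
Let the network be $K$-bounded, let $\Lambda\ge2$, and let $(\delta,u,A)$ be admissible. Then, for each $i$, there is a number $\beta_i\in[C_0^{-1},C_0]$ such that
$$\big|g_i-\beta_iu_i^{-3/2}\big|+\sum_{j\ne i}|h_{ij}|\le C\min\{\kappa,\delta\}.$$
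\end{pro}

\begin{proof}
We first obtain the bound $C\delta$. By Lemma~\ref{lem:smooth}, $g_i$ and its gradient in $u$ converge uniformly on $[\Lambda^{-1},\Lambda]^N$ as $\delta\to0$. So the limit of the gradient is the gradient of $\frac12a_iu_i^{-3/2}$, and $h_{ij}\to0$ for $j\ne i$. Now apply~\eqref{eq:lip} with $\tilde\theta=(\tilde\delta,u,A)$, let $\tilde\delta\to0$, and take $\beta_i=a_i/2$.

If $\kappa>1/(4K^2)$, then $\delta\le4K^2\min\{\kappa,\delta\}$ and we are done. Otherwise, it suffices to obtain also the bound $C\kappa$, possibly with another $\beta_i$. By Lemma~\ref{lem:comp}, the points $(\delta,u,A-tE_i)$, $0\le t\le1$, are admissible. At $t=1$, subsystem $i$ is disconnected from the others. The cost is then $\eta_i(r_i)$ plus a function of the other rates, where $\eta_i$ is the cost of subsystem $i$ alone. Thus $h_{ij}=0$ at $t=1$ for all $j\ne i$.

The error covariance of this isolated subsystem at rate $1$ has norm at most $2K$. So Lemma~\ref{lem:low} applies to it with $\Lambda=1$ and the triple $(r_i^{-1/2},1,A_i)$. It gives $-\eta_i'(r_i)=\beta_ir_i^{-3/2}$ with $\beta_i\in[C_0^{-1},C_0]$. By~\eqref{eq:scale}, $g_i=\beta_iu_i^{-3/2}$ at $t=1$. Since $\|E_i\|\le\kappa$, the bound follows from~\eqref{eq:lip}.
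\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

Fix $\Lambda:=4C_0^2$, so that every $C$ is bounded by a fixed power of $K$. By Proposition~\ref{pro:sep} and Lemma~\ref{lem:low}, there is a fixed negative power $\omega$ of $K$ such that, at admissible points with $\min\{\kappa,\delta\}\le\omega$,
\begin{equation}\label{eq:key}
\frac{u_i^{-3/2}}{2C_0}\le g_i\le2C_0u_i^{-3/2},\qquad
\sum_{j\ne i}\frac{|h_{ij}|}{h_{jj}}\le\frac13,\qquad\forall\, i.
\end{equation}
Choose $m$ with $K^m\ge\max\{\omega^{-2},\Lambda\}$. It will be enlarged twice below. Given $\sigma$, let $\rho:=1+\sigma/N$ be the mean rate, and set $\delta:=\rho^{-1/2}$. Then $\min\{\kappa,\delta\}\le\omega$ for all $\sigma\ge\sigma_*$. To use~\eqref{eq:key}, we must show that the optimal rates are comparable to one another.

\begin{lem}\label{lem:box}
If $\sigma\ge\sigma_*$ and $\sigma>0$, then $\rho/\Lambda<r_i(\sigma)<\Lambda\rho$ for all $i$.
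\end{lem}

\begin{proof}
Add to~\eqref{eq:prob} the constraint $u:=r/\rho\in[\Lambda^{-1},\Lambda]^N$. The point $u=\one$ remains feasible. Let $u$ be a minimizer of the restricted problem. Its entries have mean $1$. Note that $\Lambda^{3/2}>4C_0^2$.

If $u_i=\Lambda$, pick $j$ with $u_j<1$. By~\eqref{eq:key}, $g_i\le2C_0\Lambda^{-3/2}<(2C_0)^{-1}\le g_j$. Moving a little capacity from $i$ to $j$ is feasible and lowers the cost, a contradiction.

If $u_i=\Lambda^{-1}$, pick $j$ with $u_j>1$. Then $r_j>1$ and $g_i\ge\Lambda^{3/2}/(2C_0)>2C_0\ge g_j$. Moving a little capacity from $j$ to $i$ again gives a contradiction.

So the added constraints are inactive, and by convexity the minimizer solves~\eqref{eq:prob}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By Lemma~\ref{lem:box}, the estimates~\eqref{eq:key} hold at $r(\sigma)$ for all positive $\sigma\ge\sigma_*$. Moreover, $f_i(\sigma)>0$ for all $i$ when $\sigma\ge\bar\sigma$, since then $\rho>\Lambda$.

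Consider an open subinterval of $(\sigma_*,\infty)$ on which $\cI_\sigma=\cI$ is constant. Differentiate $\partial_i\eta(r(\sigma))=\mu_\sigma$, $i\in\cI$, with respect to $\sigma$. With $y_j:=h_{jj}f_j'$ and $\nu:=\delta^{-5}\,d\mu_\sigma/d\sigma$, we get
$$y_i+\sum_{j\in\cI\setminus\{i\}}\frac{h_{ij}}{h_{jj}}\,y_j=\nu,\qquad\forall\, i\in\cI.$$
By~\eqref{eq:key}, $\|y\|_\infty\le\frac32|\nu|$, and hence $|y_i-\nu|\le\frac12|\nu|$ for $i\in\cI$. Since $\sum_{i\in\cI}f_i'=1$, we must have $\nu>0$. Therefore
\begin{equation}\label{eq:slope}
0<\nu/2\le h_{ii}f_i'\le3\nu/2,\qquad\forall\, i\in\cI.
\end{equation}
By Theorem~\ref{thm:1}, $f$ is continuous, and such intervals cover $(\sigma_*,\infty)$ up to finitely many points. So each $f_i$ is nondecreasing on $[\sigma_*,\infty)$, and it is strictly increasing once it is positive. Item~1 follows with $\sigma_i:=\inf\{\sigma>\sigma_*\mid f_i(\sigma)>0\}$.

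Away from the thresholds, $\cI_\sigma$ is locally constant, so $f$ is analytic. By~\eqref{eq:slope} and Lemma~\ref{lem:low}, the slopes $f_i'$, $i\in\cI$, are within a factor $C$ of one another. They sum to $1$, which gives the bounds of item~2 after enlarging $m$. For $j\notin\cI$,
$$\frac d{d\sigma}\big(\partial_j\eta(r(\sigma))-\mu_\sigma\big)
=\delta^5\Big(\sum_{k\in\cI}\frac{h_{jk}}{h_{kk}}\,y_k-\nu\Big)\le-\frac{\delta^5\nu}2<0.$$
The gap $\partial_j\eta(r(\sigma))-\mu_\sigma$ is thus continuous, nonnegative and strictly decreasing on $(\sigma_*,\sigma_j)$, so it is positive there. This proves that $\cI_\sigma=\cJ_\sigma$ away from the thresholds.

Finally, let $\sigma\ge\bar\sigma$. By~\eqref{eq:kkt}, all $g_i$ have a common value $g$. The first part of the proof of Proposition~\ref{pro:sep} gives $g=\frac12a_iu_i^{-3/2}(1+e_i)$ with $|e_i|\le C_1\delta$, where $C_1$ is a fixed power of $K$. Hence $r_i(\sigma)$ is proportional to $a_i^{2/3}(1+e_i)^{2/3}$. Enlarge $m$ so that $K^m\ge16C_1^2$. Then $C_1\delta\le1/4$, and the share of sensor $i$, divided by $\pi_i$, lies between $(1-C_1\delta)/(1+C_1\delta)$ and the reciprocal of that number. This ratio differs from $1$ by at most $4C_1\delta\le\sqrt{\bar\sigma/\sigma}$, which proves item~3.
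\end{proof}

\subsection{Consequences and sharpness}

We return to a general $r_{\min}>0$. The first corollary treats the setting of~\cite{CBB}. Its coupling threshold depends only on the isolated subsystems.

\begin{cor}\label{cor:weak}
Suppose that each subsystem, taken alone, is $K$-bounded, and that $\|A-\diag(A_1,\ldots,A_N)\|\le(2K)^{-m}$. Then the conclusions of Theorem~\ref{thm:2} hold with $\sigma_*=0$ and with $2K$ in place of $K$.
\end{cor}

\begin{proof}
The network is $2K$-bounded by Lemma~\ref{lem:comp}, and $\kappa\le(2K)^{-m}$ by~\eqref{eq:kappa}.
\end{proof}

The second inequality in~\eqref{eq:kappa} allows the total coupling to be large.

\begin{cor}\label{cor:dense}
Consider a $K$-bounded network in which every subsystem has at most $d$ incoming and $d$ outgoing links. If $\|A_{ij}\|\le K^{-m}/\sqrt d$ for all $i\neq j$, then $f$ is nondecreasing on $[0,\infty)$. This applies in particular to averaging couplings, with $\|A_{ij}\|\le K/d$, once $d\ge K^{2m+2}$.
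\end{cor}

When the sensors see the whole local state, the capacity threshold has an explicit order in $\|A\|$.

\begin{cor}\label{cor:full}
Let $K\ge2$. Suppose that $K^{-1}I\le Q\le KI$, and that $c_ic_i^\top\ge K^{-1}I$ and $\tr(c_ic_i^\top)\le K$ for all $i$. Then, for every $A$, all $f_i$ are strictly increasing on the range
$$r_{\min}+\sigma/N\ge2(3K)^m\max\{r_{\min},\|A\|^2\}.$$
\end{cor}

\begin{proof}
Displaying the dependence on $A$, we have for $\lambda>0$ that
\begin{equation}\label{eq:time}
\Sigma(\lambda^2r;\lambda A)=\lambda^{-1}\Sigma(r;A).
\end{equation}
Take $\lambda^2=\max\{r_{\min},\|A\|^2\}$. Testing~\eqref{eq:are} on a top eigenvector shows that $s:=\|\Sigma(\one;A/\lambda)\|$ satisfies $s^2/K\le2s+K$, so $s\le3K$. The network with matrix $A/\lambda$ and minimal rate $1$ is thus $3K$-bounded. By Theorem~\ref{thm:2} and~\eqref{eq:time}, when the mean rate lies in the stated range, the optimal rates for $A$ with minimal rate $\lambda^2$ all exceed $\lambda^2$ and increase strictly. By~\eqref{eq:kkt}, they are also optimal for the minimal rate $r_{\min}\le\lambda^2$.
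\end{proof}

Unlike uniqueness, monotonicity does need a condition on the coupling or on the capacity.

\begin{pro}\label{pro:star}
Let $d\ge100$ and $N=d+1$. Consider scalar subsystems with $A_i=-1$ and $G_i=1$ for all $i$, with $c_1=1/2$, and with $c_j=1$ and $A_{j1}=\sqrt{32/d}$ for $j\ge2$. All other couplings are zero. There is an $\bar r\in(0,1]$, independent of $d$, such that for $0<r_{\min}\le\bar r$:
\begin{enumerate}
\item the network is $K$-bounded with $K=\max\{9,4/r_{\min}\}$, and $\kappa=\sqrt{32}$;
\item $f_1(\sigma)$ equals $\sigma$ for small $\sigma$, vanishes at $\sigma=d(3-r_{\min})$, and is positive for large $\sigma$.
\end{enumerate}
\end{pro}

The proof is in Appendix~B. The example shows three things. First, $K$ does not depend on $d$, so the order $d^{-1/2}$ in Corollary~\ref{cor:dense} is optimal. Second, replace $A$ by $\lambda A$, with $\lambda$ large and $r_{\min}$ fixed. By~\eqref{eq:time}, $f_1$ then vanishes at a mean rate of at least $2\lambda^2$, so the order $\|A\|^2$ in Corollary~\ref{cor:full} is optimal. Third, take $\lambda$ small and $r_{\min}=\lambda^2\bar r$. Monotonicity then fails with $\kappa=\sqrt{32}\,\lambda$ and $K=O(\lambda^{-2})$. So the threshold on $\kappa$ in Theorem~\ref{thm:2} must decay at least like $K^{-1/2}$.

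\section{Conclusions}

For detectable networks with nonzero sensors and independent nonsingular process noises, the optimal allocation in the fast-sampling model is unique under any coupling. For $K$-bounded networks, it is monotone as soon as the local coupling is weak or the capacity per sensor is large, with thresholds that depend only on $K$. Between these regimes, a sensor can receive extra capacity, lose it, and receive it again. We have not determined the best exponent $m$, and our results do not address integer rates or a positive scheduling period.

\section*{Appendix A}

This appendix contains the proof of Proposition~\ref{pro:inv}. We write $S$ for $S(r)=\delta^{-2}U$. The ARE can be put in the two forms
\begin{equation}\label{eq:lyap}
F\Sigma+\Sigma F^\top=-(Q+\Sigma S\Sigma),\qquad F^\top\Pi+\Pi F=-(\Pi Q\Pi+S).
\end{equation}

\noindent{\it Bounds on the solution.} By Lemma~\ref{lem:comp}, $\|\Sigma\|\le2K$. From~\eqref{eq:Y}, $\|YUY\|\le C$, and so $\|PY\|\le C$. Since $Y^{22}=\Sigma^{22}$, we get $\|Y\|\le C$, and then $\|F\|\le C/\delta$.

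Test the first equation of~\eqref{eq:lyap} on a unit eigenvector of $\Sigma$ with eigenvalue $s$. This gives $2s\|F\|\ge1/K$. Hence
$$\Sigma\ge(\delta/C)I,\qquad\|\Pi\|\le C/\delta,\qquad Y^{11}\ge C^{-1}I.$$
Next, test~\eqref{eq:info} on a unit vector $\xi$ with $P\xi=0$. This gives $K^{-1}\|\Pi\xi\|^2\le2\|A\|\|\Pi\xi\|$, and therefore $\|\Pi^{22}\|\le C$.

\smallskip
\noindent{\it The map $\cL_3$.} We identify $J$ with its only nonzero block $Y^{11}U^{11}$. It is similar, through $(U^{11})^{1/2}$, to the symmetric matrix $(U^{11})^{1/2}Y^{11}(U^{11})^{1/2}\ge C^{-1}I$. Thus $\|J^{-1}\|\le C$ and $\|e^{-Jt}\|\le Ce^{-t/C}$. It follows that
$$\cL_3^{-1}(\Omega)=\int_0^\infty e^{-Jt}\Omega e^{-J^\top t}dt$$
has norm at most $C\|\Omega\|$. The same bound holds with $J^\top$ in place of $J$.

\smallskip
\noindent{\it The map $\cL_1$.} Both $\cL_1$ and $\cL_2$ are invertible, because $F$ is Hurwitz and $T$ is invertible. Let $\cL_1(H)=\Omega$ with $\|\Omega\|\le1$, and put $X:=T(H)$. Then $FX+XF^\top=\Omega$ and $\pm\Omega\le K(Q+\Sigma S\Sigma)$. Comparison with~\eqref{eq:lyap} gives $\pm X\le K\Sigma$. Hence
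$$\|H^{22}\|\le\|X\|\le C,\qquad\|H^{11}\|=\delta^{-1}\|X^{11}\|\le K\|Y^{11}\|\le C.$$
The $(1,2)$ block of $\cL_1(H)=\Omega$ reads
$$JH^{12}+H^{11}U^{11}Y^{12}=(AX+XA^\top-\Omega)^{12}.$$
So $\|H^{12}\|\le C$ as well.

\smallskip
\noindent{\it The map $\cL_2$.} Let $\cL_2(H)=\Omega$ with $\|\Omega\|\le1$, so that $F^\top H+HF=T^{-1}(\Omega)$. For every vector $\xi$, since $\delta\le1$,
$$|\xi^\top T^{-1}(\Omega)\xi|\le\big(\delta^{-1}\|P\xi\|+\|P^\perp\xi\|\big)^2\le2\,\xi^\top(\delta^{-2}P+I)\xi.$$
On the other hand, $\Pi Q\Pi+S\ge C^{-1}(I+\delta^{-2}P)$. Comparison with~\eqref{eq:lyap} gives $\pm H\le C\Pi$, and hence
$$\|H^{22}\|\le C,\qquad\delta\|H\|\le C.$$
The $(1,2)$ and $(1,1)$ blocks of $\cL_2(H)=\Omega$ read
\begin{align*}
J^\top H^{12}+U^{11}Y^{12}H^{22}&=\delta(A^\top H+HA)^{12}-\Omega^{12},\\
J^\top H^{11}+H^{11}J+U^{11}Y^{12}H^{21}+H^{12}Y^{21}U^{11}&=\delta(A^\top H+HA)^{11}-\Omega^{11}.
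\end{align*}
Both right-hand sides have norm at most $C$. The first equation gives $\|H^{12}\|\le C$. The second then gives $\|H^{11}\|\le C$, by the bound for $\cL_3$ with $J^\top$ in place of $J$. \hfill$\square$

\section*{Appendix B}

This appendix contains the proof of Proposition~\ref{pro:star}. Let $b:=\sqrt{32}$, and consider rates of the form $r=(r_1,s,\ldots,s)$. Make an orthogonal change of the variables $x_2,\ldots,x_N$ whose first new coordinate is $d^{-1/2}\sum_{j\ge2}x_j$. The network splits into $d-1$ scalar systems, each with error $p(s)=1/(1+\sqrt{1+s})$, and the planar system with
$$A=\begin{pmatrix}-1&0\\b&-1\end{pmatrix},\qquad Q=I,\qquad S=\diag(r_1/4,\,s).$$
Let $\Sigma$ and $W$ refer to the planar system. By~\eqref{eq:grad} and the symmetry among the sensors $j\ge2$,
\begin{equation}\label{eq:marg}
-\partial_1\eta=\tfrac14(\Sigma W\Sigma)_{11},\qquad
-\partial_j\eta=\tfrac1d(\Sigma W\Sigma)_{22}-\big(1-\tfrac1d\big)p'(s).
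\end{equation}
Since $A$ is Hurwitz, these expressions extend continuously to $r_1=0$ and to $s=0$.

At $(r_1,s)=(0,0)$, we have $p'=-1/8$ and, by substitution,
$$\Sigma=\begin{pmatrix}1/2&b/4\\b/4&17/2\end{pmatrix},\qquad
W=\begin{pmatrix}17/2&b/4\\b/4&1/2\end{pmatrix}.$$
The diagonal entries of $\Sigma W\Sigma$ are $41/8$ and $697/8$. Hence
\begin{equation}\label{eq:first}
-\partial_1\eta=\frac{41}{32},\qquad-\partial_j\eta=\frac18+\frac{87}d<1.
\end{equation}
At $(r_1,s)=(0,3)$, we have $p'=-1/36$ and
$$\Sigma=\begin{pmatrix}5/16&b/16\\b/16&1\end{pmatrix},\qquad
W=\begin{pmatrix}29/50&b/400\\b/400&97/800\end{pmatrix}.$$
Here $(\Sigma W\Sigma)_{11}=959/12800$. Hence
\begin{equation}\label{eq:second}
-\partial_1\eta<0.019,\qquad-\partial_j\eta\ge\frac{0.99}{36}>0.027.
\end{equation}

The number $d$ enters~\eqref{eq:marg} only through the weights of a convex combination. So there is an $\bar r\in(0,1]$, independent of $d$, such that for $r_{\min}\le\bar r$ the orderings in~\eqref{eq:first} and~\eqref{eq:second} persist at $(r_{\min},r_{\min})$ and at $(r_{\min},3)$, respectively.

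By~\eqref{eq:kkt}, the first ordering shows that $f(\sigma)=(\sigma,0,\ldots,0)$ for small $\sigma$. The second shows that $(r_{\min},3,\ldots,3)$ is optimal for $\sigma=d(3-r_{\min})$. Positivity of $f_1$ for large $\sigma$ follows from Theorem~\ref{thm:2}. This proves item~2.

For item~1, the system matrix has norm at most $1+b<9$, and $\kappa=\|E_1\|=b$. The error covariance is bounded by its value at zero rates, which has norm at most $9$. The remaining conditions of Definition~\ref{def:K} hold because $Q=I$ and $r_{\min}/4\le r_{\min}c_i^2\le1$. \hfill$\square$

\end{document}
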